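# An elementary proof of the polyhedral characterization of solid graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Grappe, Lacroix, and Pisanu proved that a matching covered graph is solid exactly when its perfect matching polytope consists of all the nonnegative points of its affine hull. We give a short proof of this theorem from the definitions.

The proof lowers edge weights until every edge lies in a minimum weight perfect matching. One alternating path and one swap of two edges then produce the required cuts. It uses neither Edmonds' description of the polytope, nor Tutte's theorem, nor the tight cut decomposition. Replacing one equality by an inequality turns it into a proof of Edmonds' description.

**Keywords** Perfect matching polytope · Solid graph · Separating cut · Ultrametric.

## 1 Introduction

This note is about the graphs whose perfect matching polytope can be described by equations and nonnegativity constraints alone.

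The *perfect matching polytope* $P(G)$ of a graph $G=(V,E)$ is the convex hull of its perfect matchings, viewed as $0,1$ vectors of $\mathbb{R}^E$. Edmonds [6] described it by nonnegativity, one equation per vertex, and one inequality per odd cut. De Carvalho, Lucchesi, and Murty [4] determined the matching covered graphs for which the odd cut inequalities can be dropped. Grappe, Lacroix, and Pisanu [8, Theorem 11] extended this result: a matching covered graph $G$ satisfies
$$P(G)=\operatorname{aff}(P(G))\cap\mathbb{R}^E_{\geqslant 0}$$
if and only if it is solid, meaning that each of its separating cuts is tight.

The difficult direction is the sufficiency of solidity. The proof in [8], modeled on [4], sets bipartite graphs aside and invokes the description of the affine hull that comes from the tight cut decomposition [7]. Edmonds' theorem then provides violated odd cuts. An extremal one is shown to be separating by means of Tutte's theorem, barriers, and several counting arguments. Silina [13, Section 5.1] gives an algorithmic form of this last step.

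The shortest argument we know is the one used by Zhang and Lu [15, Lemma 3.6(iii)] for graphs without nontrivial separating cuts, which adapts readily to solid graphs. It follows a segment from the barycenter of $P(G)$ until the segment leaves $P(G)$. By Edmonds' theorem, it leaves through an odd cut inequality, and this cut is separating. Here too, the existence of the cut is delegated to Edmonds' theorem.

**Contributions.** We prove the theorem of [8], for all matching covered graphs, without relying on any theorem about matchings. The only outside fact is that a point not in a polytope is separated from it by a hyperplane.

If Edmonds' theorem is granted for free, the segment argument remains the shorter text. Written in full, however, that route must first prove Edmonds' theorem. The standard short proof [12] takes a minimal counterexample, analyzes an extreme point, contracts an odd cut, and glues two convex combinations. Our proof replaces both stages by a single direct argument that needs none of these steps. It also makes no distinction between bipartite and nonbipartite graphs, and it shows that the tight cut equations suffice instead of importing this fact. Edmonds' theorem comes out as a corollary.

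Several ingredients have antecedents. The closest is due to Petrache and Züst [11], who showed that a metric on an even number of points can be lowered to a tree-like pseudometric without changing the minimum weight of a perfect matching. Lemma 3 is a form of this phenomenon for arbitrary real weights, where no triangle inequality has to be maintained. Saturating a graph and then exchanging along an alternating path is the scheme of Lovász's proof of Tutte's theorem [9]; see [14] for the history of the exchange. Our normalization at a root is the Farris transform [5]. Cygan, Gabow, and Sankowski [2] recover the blossoms of an optimal dual solution by thresholding similarly normalized weights. The easy direction is argued as in [4, 8]. What we add is the combination of these ideas with a lowering in two rounds, first in $G$ and then in its completion, which forces the resulting cuts to be separating in $G$.

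**Outline.** Section 2 fixes the terminology. Section 3 proves the characterization of solid graphs. Section 4 reads off two classical descriptions from the same proof.

## 2 Preliminaries

Graphs are finite, undirected, and loopless, and may have parallel edges. We write $\chi^F$ for the incidence vector of an edge set $F$, and $x(F)=\sum_{e\in F}x_e$. For a nonempty proper subset $X$ of the vertices of $G$, the *cut* $\delta_G(X)$ consists of the edges with exactly one end in $X$. Its *shores* are $X$ and its complement, and it is *trivial* if a shore is a single vertex. Shrinking one shore or the other to a vertex gives the two *contractions* of the cut.

### 2.1 Tight cuts and separating cuts.

A connected graph with at least one edge is *matching covered* if each of its edges lies in a perfect matching. A cut of such a graph is *tight* if every perfect matching meets it exactly once, and *separating* if its two contractions are matching covered. The graph is *solid* if every separating cut is tight.

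We include the proof of the following standard reformulation.

**Lemma 1 (de Carvalho et al. [3, Lemma 2.19])** A cut $C$ of a matching covered graph $G$ is separating if and only if each edge of $G$ lies in a perfect matching that meets $C$ exactly once.

*Proof* The contractions are connected, and a perfect matching meeting $C$ once induces a perfect matching of each. This gives the "if" part. Conversely, given an edge $e$, take a perfect matching through $e$ in a contraction containing $e$. It has exactly one edge $f$ in $C$. Its union with a perfect matching through $f$ in the other contraction is as required. □

In particular, a separating cut $C$ has shores of odd size. Hence every perfect matching meets $C$, and $x(C)\geqslant1$ for all $x\in P(G)$.

### 2.2 Saturated weights.

Given real edge weights $w$, a perfect matching of minimum weight is called an *optimal matching*. We say that $w$ is *saturated* if every edge lies in an optimal matching. Such weights are also studied in [1].

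Under saturated weights, parallel edges weigh the same, since the heavier of two would lie in no optimal matching. We may thus write $w(ab)$ for the weight of any edge joining $a$ and $b$.

## 3 Why do equations and nonnegativity suffice for solid graphs?

For a matching covered graph $G=(V,E)$, let
$$Q(G)=\{x\in\mathbb{R}^E_{\geqslant0}\colon x(C)=1\text{ for every tight cut }C\text{ of }G\}.$$
The tight cut equations hold on $P(G)$, hence on its affine hull. Therefore,
$$P(G)\subseteq\operatorname{aff}(P(G))\cap\mathbb{R}^E_{\geqslant0}\subseteq Q(G).\tag{1}$$

The theorem of [8] is the equivalence of Statements 1 and 3 below.

**Theorem 2 (Grappe et al. [8])** For a matching covered graph $G=(V,E)$, the following are equivalent:

1. $G$ is solid;
2. $P(G)=Q(G)$;
3. $P(G)=\operatorname{aff}(P(G))\cap\mathbb{R}^E_{\geqslant0}$.

### 3.1 The case of saturated weights on a complete graph.

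**Lemma 3** Let $K$ be a graph of even order in which any two vertices are adjacent, and let $w$ be saturated on $K$. Call a vertex set $X$ *good* if every optimal matching meets $\delta_K(X)$ exactly once. Then
$$w=\sum_{X\text{ good}}\lambda_X\,\chi^{\delta_K(X)}$$
for some real numbers $\lambda_X$, with $\lambda_X\geqslant0$ whenever $|X|>1$.

*Proof* Singletons are good, and adding a multiple of $\chi^{\delta_K(v)}$ to $w$ does not change the optimal matchings. So we may freely add a constant to all the edges at a vertex. Fix a vertex $r$. By doing this at each $v\neq r$, we give all the edges at $r$ the same weight. By doing it at $r$, we make this common weight the largest one in $K$.

*Step 1. For distinct vertices $a,b,c$, we have*
$$w(ab)\leqslant\max\{w(ac),w(bc)\}.\tag{2}$$

If $r\in\{a,b,c\}$, the right-hand side is the largest weight. Otherwise, take optimal matchings $M\ni ab$ and $N\ni cr$. In the symmetric difference of $M-ab$ and $N-cr$, the vertices $a,b,c,r$ have degree one, and all others have degree zero or two. So the component of $c$ is a path, and by the symmetry between $a$ and $b$ we may assume that it ends at $a$ or $r$.

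Exchange the edges of $M-ab$ and $N-cr$ along this path. If it ends at $a$, the two new matchings miss exactly $\{b,c\}$ and $\{a,r\}$, respectively. If it ends at $r$, one misses exactly $\{a,b,c,r\}$ and the other is perfect. In both cases, inserting $bc$ and $ar$ yields two perfect matchings, whose total weight must be at least $w(M)+w(N)$. Thus $w(ab)+w(cr)\leqslant w(bc)+w(ar)$. Since $w(cr)=w(ar)$, this proves (2).

*Step 2. For each value $t$ taken by $w$, the vertices can be partitioned into good sets so that $E_t=\{e\in E(K)\colon w_e\geqslant t\}$ is the set of edges between different parts.*

By (2), the relation "$a=b$ or $w(ab)<t$" is an equivalence relation, and $E_t$ is the set of edges between its classes. Let $X$ be a class. Suppose that an optimal matching contains two edges $ab$ and $cd$ with $a,c\in X$ and $b,d\notin X$. Then
$$w(ac)<t\leqslant\min\{w(ab),w(cd)\},$$
and applying (2) twice gives
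$$w(bd)\leqslant\max\{w(ab),w(ac),w(cd)\}=\max\{w(ab),w(cd)\}.$$
Replacing $ab,cd$ by $ac,bd$ decreases the weight, a contradiction.

So optimal matchings meet $\delta_K(X)$ at most once. As $E_t\neq\varnothing$, there are at least two classes, so some edge leaves $X$. This edge lies in an optimal matching, which shows that $|X|$ is odd. Hence every perfect matching meets $\delta_K(X)$, and $X$ is good.

To conclude, let $t_1<\dots<t_k$ be the values taken by $w$. Then
$$w=t_1\chi^{E_{t_1}}+\sum_{i=2}^k(t_i-t_{i-1})\chi^{E_{t_i}}.$$
By Step 2, each $\chi^{E_{t_i}}$ is half the sum of the vectors $\chi^{\delta_K(X)}$ over a partition into good sets. For $i=1$ these sets are singletons, which gives the sign condition. □

### 3.2 Proof of Theorem 2.

(1. ⇒ 2.) Let $x\in Q(G)$ and $w^0\in\mathbb{R}^E$, and let $\mu$ be the minimum $w^0$-weight of a perfect matching of $G$. We show that $\sum_{e\in E}w^0_ex_e\geqslant\mu$. As $w^0$ is arbitrary, no hyperplane then separates $x$ strictly from $P(G)$, so $x\in P(G)$.

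Start with $w=w^0$. As long as some edge of $G$ lies in no optimal matching, lower its weight just until it does. This is possible because the edge lies in a perfect matching. At each step the minimum remains $\mu$ and optimal matchings remain optimal. So $w$ is saturated on $G$ after at most $|E|$ steps.

Now join all the nonadjacent pairs of $G$ by new edges, heavy enough for the minimum to remain $\mu$. The resulting graph $K$ is matching covered, so the same procedure makes $w$ saturated on $K$. Only new edges are lowered in this second round, and the optimal matchings of $G$ are optimal in $K$.

Decompose $w$ as in Lemma 3, and let $X$ be a good set. Each edge of $G$ lies in an optimal matching of $G$, and this matching meets $\delta_G(X)$ exactly once. By Lemma 1, $\delta_G(X)$ is separating. Since $G$ is solid, this cut is tight, so $x(\delta_G(X))=1$. Therefore,
$$\sum_{e\in E}w^0_ex_e\;\geqslant\;\sum_{e\in E}w_ex_e\;=\;\sum_{X\text{ good}}\lambda_X\,x(\delta_G(X))\;\overset{(*)}{=}\;\sum_{X\text{ good}}\lambda_X\;=\;\mu.$$
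The inequality holds because $x\geqslant\mathbf 0$ and weights were only lowered. The last equality is obtained by evaluating the decomposition of $w$ on an optimal matching.

(2. ⇒ 3.) This follows from (1).

(3. ⇒ 1.) Suppose that a separating cut $C$ is not tight. Then $|M\cap C|>1$ for some perfect matching $M$. For each $e\in M$, Lemma 1 provides a perfect matching $M_e\ni e$ meeting $C$ once. The point
$$p=\frac{1}{|M|-1}\Big(\sum_{e\in M}\chi^{M_e}-\chi^M\Big)$$
is nonnegative and is an affine combination of perfect matchings. However, $p(C)=\frac{|M|-|M\cap C|}{|M|-1}<1$, so $p\notin P(G)$. This contradicts Statement 3. □

## 4 Bricks and Edmonds' description

A *brick* is a nonbipartite matching covered graph whose tight cuts are all trivial. For bricks, the equivalence of Statements 1 and 2 reads as follows.

**Corollary 4 (de Carvalho et al. [4])** A brick $G=(V,E)$ is solid if and only if $P(G)$ is described by $x\geqslant\mathbf 0$ and $x(\delta_G(v))=1$ for all $v\in V$.

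In the proof of (1. ⇒ 2.), solidity served only to obtain the equality $(*)$. Without it, we get the known strengthening of Edmonds' theorem in which only separating cuts appear.

**Corollary 5 ([4, 6])** For every matching covered graph $G=(V,E)$, the polytope $P(G)$ is described by $x\geqslant\mathbf 0$, $x(\delta_G(v))=1$ for all $v\in V$, and $x(C)\geqslant1$ for all separating cuts $C$.

*Proof* These constraints are valid for $P(G)$. Given $x$ satisfying them, repeat the proof of (1. ⇒ 2.). For a good set $X$, either $|X|=1$ and $x(\delta_G(X))=1$, or $\lambda_X\geqslant0$ and $x(\delta_G(X))\geqslant1$. Hence $(*)$ holds with $\geqslant$ in place of $=$, which suffices. □

Separating cuts have odd shores. Thus Edmonds' description for an arbitrary graph of even order follows by adding all the missing edges, extending $x$ by zeros, and applying Corollary 5.

## Further questions

The proof shows that a matching covered graph is solid if and only if, under every saturated weighting, all its perfect matchings weigh the same. Indeed, in a solid graph, saturated weights are a linear combination of tight cuts. In a nonsolid graph, the incidence vector of a separating cut that is not tight is a saturated weighting that violates the condition.

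The recognition problem for solid graphs (see [10, Problem 1.14]) can therefore be stated without reference to cuts: *Can one decide in polynomial time whether a matching covered graph has saturated weights under which some perfect matching is not optimal?*
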